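# What a Loss Alone Can Regularize: Matching Bounds for PENEX on Models of Finite Pseudo-Dimension

Claude

*Autonomous unpublished manuscript*

## Abstract

Maximum likelihood rewards a model for memorizing a label, and on large or continuous label sets this reward can dominate the fit. The penalized exponential loss (PENEX) was proposed as a loss that regularizes by itself. We prove a precise form of this claim for estimating label distributions. Consider any model of conditional densities that has pseudo-dimension $V$ and contains the truth, and suppose the true log-probabilities concentrate within $R$ of an unknown level. With its sensitivity set to order $1/R$, and with no other regularization, PENEX attains squared total variation error $O(V(R+\log n)/n)$ from $n$ examples. The bound involves neither the number of labels $K$, the entropy, nor the size of the weights. In contrast, for $K\ge n^C$, cross-entropy incurs order $\min\{1,V\log K/n\}$ on a histogram model with $R=1$. We also prove that no loss function improves on PENEX in the worst case. For $\log n\le R\le\log_2K$ and $V$ between a constant and $n$, every per-example loss has, on some such model and with constant probability, an empirical minimizer with squared error of order at least $\min\{1,VR/n\}$.

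## 1 Introduction

A probabilistic model is usually trained by maximizing a log-likelihood and is then protected from overfitting by a separate device, such as weight decay, early stopping or a floor on variances. Some device is often indispensable. Already for a mixture of two Gaussians, the likelihood becomes infinite as one component collapses onto a data point (Kiefer and Wolfowitz, 1956). Statistics does offer estimators that work on every model of finite pseudo-dimension (Baraud et al., 2017; Baraud and Birgé, 2018). However, they solve a min-max problem over pairs of candidates and do not minimize a loss.

Kladny, Schölkopf and Muehlebach (2025) proposed a different route. They adapted the exponential loss of AdaBoost to neural networks, called the result PENEX, and argued that it regularizes through its own form. Their evidence is empirical, and is strongest when data are scarce. Their theory shows that the population minimizer recovers the label probabilities and that small loss implies few small margins. Cross-entropy has both properties too. Two questions therefore remain: does the exponential loss provably do the work of a regularizer, and how much of that work can any loss do?

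We answer both for models of finite pseudo-dimension. A model of dimension $V$ may be able to memorize about $V$ examples. Under cross-entropy, each of them earns its full surprisal $-\log p(y\mid x)$, and the model will sacrifice accuracy elsewhere to collect this reward. Under PENEX with sensitivity $\alpha$, the reward is capped at order $1/\alpha$ in the same units, whatever the surprisal is. The price is that examples are weighted unevenly once their surprisals differ by more than $1/\alpha$. The relevant quantity is thus the *spread* of the surprisal rather than its size.

Our contributions are the following.

- We prove a finite-sample bound for unregularized PENEX on every model of finite pseudo-dimension, for truths of spread $R$ and $\alpha\le\min\{1/8,1/R\}$ (Theorem 2.1). It holds for all members of the model at once, and hence along any training run.
- For well-specified parametric models built from arithmetic, exponentials and comparisons, a moment condition and $\alpha$ of order $1/\log n$ give total variation error $O(\sqrt{\log n/n})$ (Corollary 2.2). This includes Gaussian mixtures with no variance floor. In regular identifiable models the estimator is also asymptotically efficient (Proposition 2.3).
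- We show that cross-entropy pays $\log K$ per dimension on a natural model of constant spread, when $K\ge n^C$ (Theorem 2.4).
- We prove a worst-case lower bound for all per-example losses, with no convexity, properness or symmetry assumption (Theorem 2.5). It matches the PENEX bound up to a constant factor for $\log n\le R\le\log_2K$.

**Overview.** Section 2 states the results, first for PENEX (Section 2.1) and then for other losses (Section 2.2). Section 3 covers related work, Section 4 discusses limitations, and Section 5 concludes. All proofs are in Appendix A.

## 2 PENEX as an Estimator of Label Distributions

We observe $n\ge3$ i.i.d. pairs $(x_i,y_i)$. The label has conditional density $p(y\mid x)$ with respect to a $\sigma$-finite measure $\mu$, for example counting measure on $[K]$ or Lebesgue measure. We write $\hat{\mathbb E}$ for the empirical mean and $C,c>0$ for universal constants. All suprema are assumed measurable.

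For a logit function $f$ and parameters $\alpha,\rho>0$, PENEX is
$$\hat{\mathbb E}\big[e^{-\alpha f(x,y)}\big]+\rho\,\hat{\mathbb E}\Big[\int e^{f(x,y')}\,d\mu(y')\Big].$$
Its population minimizer satisfies $(\rho/\alpha)e^{(1+\alpha)f}=p$ (Kladny et al., 2025). We therefore describe a predictor by $q=(\rho/\alpha)e^{(1+\alpha)f}$. With $\beta=\alpha/(1+\alpha)$, the loss is a positive constant times
$$\mathcal L(q)=\hat{\mathbb E}\Big[q(y\mid x)^{-\beta}+\alpha\int q(y'\mid x)^{1-\beta}\,d\mu(y')\Big].\tag{1}$$

A *model* $\mathcal M$ is a set of nonnegative functions $q(y\mid x)$. It is *normalized* if each $q(\cdot\mid x)$ integrates to one, as with a softmax or mixture output. Its *pseudo-dimension* is the VC dimension of the sets $\{(x,y,t):q(y\mid x)\ge t\}$, and $V\ge1$ denotes an upper bound on it. If $f$ is a ReLU network on $(x,y)$ with $W$ weights and $L$ layers, then $V=O(WL\log W)$, with no bound on the weights (Bartlett et al., 2019).

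We measure accuracy on a fresh pair $(x,y)$ by
$$\operatorname{err}(q)^2=\mathbb E\min\Big\{1,\Big(\frac{q(y\mid x)}{p(y\mid x)}-1\Big)^2\Big\}.$$
For normalized $q$, this controls the total variation distance averaged over inputs:
$$\operatorname{TV}(q)=\mathbb E\,(1-q/p)_+\le\operatorname{err}(q).$$

We say that $p$ has **spread at most $R$** if, for some $h\in\mathbb R$,
$$\mathbb P\big(|-\log p(y\mid x)-h|>tR\big)\le n^{-2t}\qquad\text{for all }t\ge1.\tag{2}$$
The level $h$ is arbitrary and is not known to the learner. Three examples show how the spread compares with the entropy.

- Every distribution on $K$ labels has spread at most $\log K+2\log n$.
- A distribution within a constant factor of uniform has spread $O(1)$, although its entropy is about $\log K$.
- Let $y$ consist of $T$ i.i.d. tokens, independent of $x$, whose log-probabilities lie in an interval of length $b$. The entropy is proportional to $T$, while Hoeffding's inequality bounds the spread by $b\sqrt{2T\log n}$.

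### 2.1 Theoretical Properties

Our first result turns the population calibration of PENEX into a finite-sample guarantee.

**Theorem 2.1 (Intrinsic Regularization).** *Let $\mathcal M$ have pseudo-dimension at most $V$, let $p$ have spread at most $R$, and let $0<\alpha\le\min\{1/8,1/R\}$. With probability at least $1-9/n$, every $q\in\mathcal M$ satisfies*
$$\operatorname{err}(q)^2\le\frac C\alpha\Big(\frac{\mathcal L(q)}{\mathcal L(p)}-1\Big)_++\frac{CV}{n}\Big(\frac1\alpha+\log n\Big).$$
*In particular, for $\alpha=\min\{1/8,1/R\}$, every $q\in\mathcal M$ with $\mathcal L(q)\le\mathcal L(p)$ has*
$$\operatorname{err}(q)^2\le\frac{CV(R+\log n)}{n}.$$

The proof is in Appendix A.2. If $p\in\mathcal M$, the last bound applies to every empirical minimizer. It also describes prolonged training: once the training loss is below that of the truth, further descent cannot destroy the guarantee. Members of $\mathcal M$ may be arbitrarily peaked, and may vanish where $p$ does not.

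Call a parametric family *definable* if its graph is definable in the real exponential field. This covers every density computed from the parameters and $(x,y)$ by a fixed finite number of arithmetic operations, exponentials, logarithms and comparisons. Such families have finite pseudo-dimension (Wilkie, 1996; Laskowski, 1992).

**Corollary 2.2 (No Parameter Constraints).** *Let $\mathcal M$ be a fixed normalized definable family with $p\in\mathcal M$. Suppose that $\mathbb E[p^\kappa+p^{-\kappa}]<\infty$ for some $\kappa\in(0,1]$, and set $\alpha=\kappa/(3\log n)$. For all large $n$, with probability at least $1-9/n$, every $q\in\mathcal M$ with $\mathcal L(q)\le\mathcal L(p)$ has $\operatorname{TV}(q)\le C\sqrt{V\log n/(\kappa n)}$.*

Indeed, Markov's inequality gives (2) with $h=0$ and $R=3\log n/\kappa$ for large $n$, so Theorem 2.1 applies. Every finite Gaussian mixture satisfies the moment condition with $\kappa=1/2$. For a fixed number of components, PENEX can thus be minimized over all weights, means and covariances, although the likelihood is unbounded on the same set.

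Kladny et al. (2025) observed that their advantage disappears on large data sets and asked for a remedy. In regular models, letting $\alpha$ decrease as above removes any first-order cost. For a family $\{q_\theta\}$, write
$$\ell_\beta(\theta)=\frac{q_\theta(y\mid x)^{-\beta}-1}{\beta}+\frac{\int q_\theta(y'\mid x)^{1-\beta}d\mu(y')-1}{1-\beta},\qquad \ell_0(\theta)=-\log q_\theta(y\mid x).$$
Minimizing $\hat{\mathbb E}\,\ell_\beta$ is equivalent to minimizing (1).

**Proposition 2.3 (Efficiency).** *In Corollary 2.2, let $p=q_{\theta_0}$ for an interior parameter $\theta_0$. Assume the following.*

1. *$\operatorname{TV}(q_\theta)\to0$ implies $\theta\to\theta_0$.*
2. *Near $(\beta,\theta)=(0,\theta_0)$, both $\nabla_\theta\ell_\beta$ and $\nabla^2_\theta\ell_\beta$ are continuous in $(\beta,\theta)$ and bounded by a square-integrable function of $(x,y)$.*
3. *$J=\mathbb E\nabla^2\ell_0(\theta_0)=\operatorname{Cov}\nabla\ell_0(\theta_0)$ is invertible.*

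*Then every sequence of global minimizers $\hat\theta_n$ of PENEX satisfies $\sqrt n(\hat\theta_n-\theta_0)\Rightarrow\mathcal N(0,J^{-1})$.*

The proof, in Appendix A.3, is standard once Corollary 2.2 has located the global minimizer.

### 2.2 Comparison with Other Losses

We first turn to cross-entropy. Let $\mathcal H_m$ be the set of distributions on $[K]$ that are piecewise constant on at most $m$ intervals. This model has no inputs, and its pseudo-dimension is below $2m$ (Lemma A.3).

**Theorem 2.4 (Cross-Entropy Pays for the Entropy).**

1. *Let $\mathcal M\ni p$ be a normalized model on $K$ labels with pseudo-dimension at most $V$. With probability at least $1-4/n$, every maximum likelihood estimate has $\operatorname{TV}^2\le CV\log(Kn)/n$.*
2. *Let $m\ge20$ be even, let $n\ge m$, and let $K\ge n^C$ be a multiple of $2m$. There is $p\in\mathcal H_m$ of spread at most $1$ such that, with probability at least $1/2$, every maximum likelihood estimate in $\mathcal H_m$ has*
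$$\operatorname{TV}^2\ge c\min\{1,m\log K/n\}.$$

The proof is in Appendix A.4. Maximum likelihood spends a third of its intervals on isolating single observations. On the same problem, PENEX with the constant $\alpha=1/8$ attains $O(m\log n/n)$ for every $K$.

Could a better loss remove the dependence on $R$ too? By a *loss* we mean any function $\ell(q,y)\in\mathbb R\cup\{+\infty\}$ of a predicted distribution on $[K]$ and a label that is finite whenever $q(y)>0$. This includes label smoothing on full-support predictions, the confidence penalty, the focal loss and the Brier score. The loss may be chosen with knowledge of $n$, $V$ and the bound on the spread.

**Theorem 2.5 (Every Loss Pays for the Spread).** *Let $K$ be a power of two, let $k$ be an integer with $1\le k\le\log_2K$, and let $1760\le V\le n$. For every loss $\ell$, there are a normalized model $\mathcal M$ of pseudo-dimension at most $V$, with uniform inputs in $[0,1]$, and a truth $p\in\mathcal M$ of spread at most $\frac12\log(2^kn)$, with the following property. With probability at least $1/15$, some minimizer of $\hat{\mathbb E}\,\ell(q(\cdot\mid x),y)$ over $\mathcal M$ has*
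$$\operatorname{TV}^2\ge c\min\{1,Vk/n\}.$$

The proof is in Appendix A.5. It builds a martingale of label distributions that takes $k/\epsilon^2$ steps on average, each of size about $\epsilon$. Some step must be worth at most an $\epsilon^2/k$ fraction of the reward for memorizing one example. The model then offers to trade that step for $V$ memorized examples.

For $\log n\le R\le\log_2K$, take $k=\lfloor R\rfloor$. The truth then has spread at most $R$, and Theorems 2.1 and 2.5 match. In this range, the best worst-case squared error of any loss, at the stated constant confidence, has order
$$\min\{1,VR/n\},$$
and PENEX attains it. Taking $k$ of order $n$ also shows that, on large enough label sets, every loss has constant error on some model of constant pseudo-dimension.

## 3 Related Work

**Power Scores.** Expression (1) is the density power score of Basu et al. (1998), continued to a negative exponent. Positive exponents protect against outliers, and Fujisawa and Eguchi (2006) applied them to Gaussian mixtures. Negative exponents were used by Koenker and Mizera (2010) and Han and Wellner (2016) for shape-constrained densities, where they make the problem convex. We use a different property of the same score, its bounded reward for spikes. To our knowledge, no guarantee for arbitrary models of finite pseudo-dimension was known for it.

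**Maximum Likelihood and Universal Estimators.** General rates for maximum likelihood rest on bracketing or similar uniform control of the densities (Birgé and Massart, 1993; Wong and Shen, 1995). Degenerate mixtures are usually repaired by model-specific constraints or penalties (Hathaway, 1985; Chen et al., 2008). Bilodeau et al. (2023) derive minimax rates for conditional densities from empirical entropy. Minimum distance estimators (Yatracos, 1985; Compton and Li, 2026) and $\rho$-estimators (Baraud et al., 2017; Baraud and Birgé, 2018) avoid the likelihood altogether. The latter reach squared Hellinger error $O(V\log n/n)$ with no condition on the spread, and tolerate misspecification. Theorem 2.5 shows that no per-example loss reproduces their guarantee, and Theorem 2.1 shows how close a loss can come.

**Sources of the Proof Ideas.** Lemma A.1 combines the exponential inequalities of Zhang (2006) with the use of many ghost samples, as in Catoni (2007). The martingale step in Theorem 2.5 adapts the argument that a strongly convex function on the simplex has range of order $\log K$; see Srebro et al. (2011) for the general connection with martingales.

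**Margins.** Work on implicit bias studies the direction in which gradient descent diverges under exponential-tailed losses (Lyu and Li, 2020; Cai et al., 2025). It treats the exponential loss and cross-entropy as essentially interchangeable. Our results concern estimated probabilities, for which the two losses differ.

## 4 Discussion & Limitations

**Where the Gain Lies.** The advantage over cross-entropy requires the entropy to exceed the spread, as it can for sequences, fine-grained labels and continuous responses. With few classes, Theorem 2.4(1) and Theorem 2.5 with $k=\log_2K$ show that no loss improves the worst-case squared error of cross-entropy by more than a factor of order $\log n$. Our results therefore do not explain the accuracy gains that Kladny et al. (2025) report on CIFAR.

**Model Size and Optimization.** Theorem 2.1 is vacuous when $V\ge n$. It does not say that an optimizer reaches small loss, and the integral in (1) may be expensive to compute.

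**Normalization.** For raw logits, the guarantee concerns $q=(\rho/\alpha)e^{(1+\alpha)f}$ itself and not a softmax applied after training. The total variation bound requires a normalized model, whose pseudo-dimension can exceed that of its logits.

**Scope of Optimality.** The model in Theorem 2.5 is built against the given loss, ties are broken adversarially, and the loss may not depend on the input or on the model. For $R<\log n$, the additive $\log n$ in Theorem 2.1 is unmatched. We do not claim that PENEX is the only optimal loss. One convenience is that it needs only a bound on $R$, whereas clipping the log-likelihood also requires locating $h$.

## 5 Conclusion

On well-specified models of finite pseudo-dimension, the exponential loss can take the place of a regularizer. Cross-entropy can pay for the size of the surprisal, while suitably tuned PENEX pays only for its spread and a logarithm of the sample size. Once the spread exceeds that logarithm, no per-example loss pays less in the worst case.

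## References

- Y. Baraud and L. Birgé. Rho-estimators revisited: general theory and applications. *Ann. Statist.*, 2018.
- Y. Baraud, L. Birgé and M. Sart. A new method for estimation and model selection: ρ-estimation. *Invent. Math.*, 2017.
- P. Bartlett, N. Harvey, C. Liaw and A. Mehrabian. Nearly-tight VC-dimension and pseudodimension bounds for piecewise linear neural networks. *JMLR*, 2019.
- A. Basu, I. Harris, N. Hjort and M. Jones. Robust and efficient estimation by minimising a density power divergence. *Biometrika*, 1998.
- B. Bilodeau, D. Foster and D. Roy. Minimax rates for conditional density estimation via empirical entropy. *Ann. Statist.*, 2023.
- L. Birgé and P. Massart. Rates of convergence for minimum contrast estimators. *Probab. Theory Related Fields*, 1993.
- Y. Cai, K. Zhou, J. Wu, S. Mei, M. Lindsey and P. Bartlett. Implicit bias of gradient descent for non-homogeneous deep networks. *ICML*, 2025.
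- O. Catoni. *PAC-Bayesian Supervised Classification*. IMS Lecture Notes 56, 2007.
- J. Chen, X. Tan and R. Zhang. Inference for normal mixtures in mean and variance. *Statist. Sinica*, 2008.
- S. Compton and J. Li. Density estimation for Hellinger via minimum-distance estimators: mixtures of Gaussians, log-concave, and more. arXiv:2606.11469, 2026.
- U. Feige. On sums of independent random variables with unbounded variance and estimating the average degree in a graph. *SIAM J. Comput.*, 2006.
- H. Fujisawa and S. Eguchi. Robust estimation in the normal mixture model. *J. Statist. Plann. Inference*, 2006.
- Q. Han and J. Wellner. Approximation and estimation of s-concave densities via Rényi divergences. *Ann. Statist.*, 2016.
- R. Hathaway. A constrained formulation of maximum-likelihood estimation for normal mixture distributions. *Ann. Statist.*, 1985.
- J. Kiefer and J. Wolfowitz. Consistency of the maximum likelihood estimator in the presence of infinitely many incidental parameters. *Ann. Math. Statist.*, 1956.
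- K.-R. Kladny, B. Schölkopf and M. Muehlebach. PENEX: AdaBoost-inspired neural network regularization. arXiv:2510.02107, 2025.
- R. Koenker and I. Mizera. Quasi-concave density estimation. *Ann. Statist.*, 2010.
- M. Laskowski. Vapnik–Chervonenkis classes of definable sets. *J. London Math. Soc.*, 1992.
- K. Lyu and J. Li. Gradient descent maximizes the margin of homogeneous neural networks. *ICLR*, 2020.
- N. Srebro, K. Sridharan and A. Tewari. On the universality of online mirror descent. *NeurIPS*, 2011.
- A. Wilkie. Model completeness results for expansions of the ordered field of real numbers by restricted Pfaffian functions and the exponential function. *J. Amer. Math. Soc.*, 1996.
- W. Wong and X. Shen. Probability inequalities for likelihood ratios and convergence rates of sieve MLEs. *Ann. Statist.*, 1995.
- Y. Yatracos. Rates of convergence of minimum distance estimators and Kolmogorov's entropy. *Ann. Statist.*, 1985.
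- T. Zhang. From ε-entropy to KL-entropy: analysis of minimum information complexity density estimation. *Ann. Statist.*, 2006.

## Appendix A: Proofs

### A.1 Auxiliary Lemmas

We use two standard facts. First, replacing $q(\xi)$ by $\Psi(\xi,q(\xi))$, where $\Psi$ is fixed and monotone in its second argument, does not increase the pseudo-dimension. Second, by Sauer's lemma, a class of VC dimension $V$ has at most $(1+s)^V$ patterns on $s$ points.

In the first lemma, the range $b$ is added to $\log n$ rather than multiplied by it. This is what makes our bounds match.

**Lemma A.1.** *Let $\xi_1,\dots,\xi_n$ be independent. Let $\mathcal G$ be a class of functions with values in $[-b,b]$, $b\ge1$, and pseudo-dimension at most $V$. With probability at least $1-1/n$, every $g\in\mathcal G$ satisfies*
$$\sum_ig(\xi_i)\le\sum_i\mathbb E\big[e^{g(\xi_i)}-1\big]+CV(b+\log n).$$

*Proof.* Put $u=e^g-1$ and $S=\sup_g\sum_i\big(g(\xi_i)-\mathbb Eu(\xi_i)\big)$. Let $N=\lceil ne^b\rceil$, and let $\xi_{i0},\dots,\xi_{iN}$ be independent copies of $\xi_i$. Let $J_1,\dots,J_n$ be independent and uniform on $\{0,\dots,N\}$. By Jensen's inequality and exchangeability within each row,
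$$\mathbb Ee^S\le\mathbb E\sup_g\,\exp\sum_i\Big(g(\xi_{iJ_i})-\frac1N\sum_{j\ne J_i}u(\xi_{ij})\Big).$$

Condition on the array $(\xi_{ij})$ and round $g$ down to a multiple of $1/n$, redefining $u$ accordingly. This lowers the exponent by at most $1$. By Sauer's lemma, the rounded class has at most $\big(1+n(N+1)(2bn+1)\big)^V\le e^{CV(b+\log n)}$ restrictions to the array.

Fix one restriction and one row $i$. Let $\bar u\ge-1$ be the mean of $u$ over the row. Since $u\le e^b$,
$$\mathbb E_{J_i}\exp\Big(g(\xi_{iJ_i})-\frac{(N+1)\bar u-u(\xi_{iJ_i})}N\Big)\le e^{e^b/N}(1+\bar u)e^{-\bar u}e^{-\bar u/N}\le e^{2/n}.$$
Multiplying over rows and summing over restrictions gives $\mathbb Ee^S\le e^{3+CV(b+\log n)}$. Markov's inequality completes the proof. ∎

For $0\le\beta\le1/9$ and $r\ge0$, define
$$A(r)=\frac{1-r^{-\beta}}\beta,\qquad B(r)=\frac{r^{1-\beta}-1}{1-\beta},\qquad\Delta(r)=\min\{1,(r-1)^2\},$$
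with $A=\log$ when $\beta=0$. Note that $A(r)\le\log r\le B(r)$. Let
$$\psi(r)=\begin{cases}(r-1)-\frac14(r-1)^2,&r\le1,\\ A(r)+\frac18\Delta(r),&r\ge1.\end{cases}$$
This function is nondecreasing and at least $-5/4$. For $\beta>0$ it is at most $1/\beta+1/8$.

**Lemma A.2.** *For $r\ge0$ and $0<t\le1/8$,*
$$\psi(r)\ge A(r)+\tfrac18\Delta(r)\qquad\text{and}\qquad e^{t\psi(r)}-1\le tB(r).$$

*Proof.* The first claim is an identity for $r\ge1$. For $r\le1$ it follows from $\log r\le(r-1)-\frac12(r-1)^2$.

For the second claim, first let $r\le1$. Then $-\frac54(1-r)\le\psi\le0$, so
$$\frac{e^{t\psi}-1}t\le\psi+\frac t2\psi^2\le(r-1)-\frac18(1-r)^2.$$
By convexity, $(s^{-\beta}-1)/(1-s)$ is nonincreasing on $(0,1)$. Its average with weight $1-s$ over $[r,1]$ is thus at most its average over $[0,1]$. This gives
$$(r-1)-B(r)=\int_r^1(s^{-\beta}-1)\,ds\le\frac\beta{1-\beta}(1-r)^2\le\frac18(1-r)^2,$$
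as required.

Now let $r=e^v\ge1$. Concavity of the logarithm gives $\Delta(r)\le\min\{1,(v/\log2)^2\}$. Hence $\psi\le v+0.27v^2$ and $\psi\le1.2v$. It follows that
$$\frac{e^{t\psi}-1}t\le v+0.27v^2+\sum_{j\ge2}\frac{1.2^j}{8^{j-1}}\frac{v^j}{j!},\qquad B(r)\ge v+\sum_{j\ge2}\Big(\frac89\Big)^{j-1}\frac{v^j}{j!}.$$
The coefficients of $v^2$ are $0.36$ and $4/9$. All higher coefficients are also smaller in the first series. ∎

**Lemma A.3.** *Functions on $[K]$ that are piecewise constant on at most $m$ intervals have pseudo-dimension at most $2m-1$.*

*Proof.* A shattered set of $s$ pairs (label, threshold) has distinct labels. Sort it by label and group it into $\lfloor s/2\rfloor$ consecutive couples. In each couple, require the function to be at least the larger threshold at the corresponding label, and below the smaller threshold at the other label. This forces a breakpoint inside every couple, so $\lfloor s/2\rfloor\le m-1$. ∎

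### A.2 Proof for Theorem 2.1

Write $r=q/p$ and $r_i=r(x_i,y_i)$. With $h$ from (2), define
$$w=(e^hp)^{-\beta},\qquad G=\{|-\log p-h|\le R\}.$$
We have $\beta\le1/9$ and $\beta R\le1$. Hence $1/e\le w\le e$ on $G$.

**Step 1: the tails of $p$.** Let $Z=|-\log p-h|/R$, so that $w\le e^Z$. By (2),
$$\mathbb E[w1_{G^c}]\le\frac e{n^2}+\int_1^\infty e^tn^{-2t}dt\le\frac5{n^2}.$$
Therefore, with probability at least $1-6/n$, all samples lie in $G$ and $\sum_i\mathbb E[w1_{G^c}\mid x_i]\le1$. On this event, writing $w_i=w(x_i,y_i)$,
$$e^{-\beta h}\mathcal L(p)=\frac1n\sum_i\big(w_i+\alpha\,\mathbb E[w\mid x_i]\big)\le4.\tag{3}$$

Define the rescaled excess training loss
$$D(q)=\frac{ne^{-\beta h}}\beta\big(\mathcal L(q)-\mathcal L(p)\big).$$
We use $\alpha/\beta=1/(1-\beta)$ and discard the nonnegative integral of $q^{1-\beta}$ outside $G$. On the same event, this gives
$$D(q)\ge-\sum_iw_iA(r_i)+\sum_i\mathbb E[1_G\,wB(r)\mid x_i]-2.\tag{4}$$

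**Step 2: the penalty pays for the reward.** Condition on the inputs, and consider the functions
$$g=\frac1{8e}\,1_G\,w\,\psi(q/p),\qquad q\in\mathcal M.$$
They have pseudo-dimension at most $V$ and satisfy $|g|\le1/\beta$. On $G$, Lemma A.2 with $t=w/(8e)\le1/8$ gives $e^g-1\le wB(r)/(8e)$. Thus, by Lemma A.1, outside a further event of probability $1/n$, all $q\in\mathcal M$ satisfy
$$\sum_iw_i\psi(r_i)\le\sum_i\mathbb E[1_G\,wB(r)\mid x_i]+CV(1/\beta+\log n).$$
Insert this into (4), and use $\psi-A\ge\Delta/8$ and $w_i\ge1/e$. We obtain
$$\frac1{8e}\sum_i\Delta(r_i)\le D(q)+CV(1/\beta+\log n).\tag{5}$$

**Step 3: from the sample to the population.** Write $\Delta=\Delta_-+\Delta_+$, where $\Delta_-=(1-r)_+^2$ and $\Delta_+=\min\{1,(r-1)_+^2\}$. Both parts are monotone in $r$ and take values in $[0,1]$. Apply Lemma A.1, without conditioning, to $g=-\Delta_-(r)$ and to $g=-\Delta_+(r)$. Since $e^{-s}-1\le-s/2$ on $[0,1]$, with probability at least $1-2/n$ all $q\in\mathcal M$ satisfy
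$$n\operatorname{err}(q)^2\le2\sum_i\Delta(r_i)+CV\log n.\tag{6}$$

By (3), $D(q)\le(4n/\beta)\big(\mathcal L(q)/\mathcal L(p)-1\big)_+$. Combining this with (5), (6) and $1/\beta\le9/(8\alpha)$ proves the theorem. The total failure probability is at most $9/n$. ∎

### A.3 Proof for Proposition 2.3

Corollary 2.2 and assumption 1 give $\hat\theta_n\to\theta_0$ in probability. Let $\beta_n\to0$ be the exponent used at sample size $n$.

For $0\le\beta\le\kappa$ sufficiently small, the point $\theta_0$ minimizes $\mathbb E\ell_\beta$, because
$$\mathbb E\ell_\beta(\theta)-\mathbb E\ell_\beta(\theta_0)\ge\mathbb E\big[p^{-\beta}(B(r)-A(r))\big]\ge0.$$
Assumption 2 then gives $\mathbb E\nabla\ell_\beta(\theta_0)=0$. Consequently,
$$\sqrt n\,\hat{\mathbb E}\big[\nabla\ell_{\beta_n}(\theta_0)-\nabla\ell_0(\theta_0)\big]$$
is centered, and its variance tends to zero by dominated convergence. The central limit theorem yields $\sqrt n\,\hat{\mathbb E}\nabla\ell_{\beta_n}(\theta_0)\Rightarrow\mathcal N(0,J)$.

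By the uniform law of large numbers, $\hat{\mathbb E}\nabla^2\ell_{\beta_n}$ converges in probability to $J$, uniformly on the segment from $\theta_0$ to $\hat\theta_n$. Expanding $\hat{\mathbb E}\nabla\ell_{\beta_n}(\hat\theta_n)=0$ around $\theta_0$ proves the claim. ∎

### A.4 Proof for Theorem 2.4

**Part 1.** Let $G=\{p\ge1/(Kn^2)\}$. Then $\mathbb P(G^c\mid x)\le n^{-2}$, so all samples lie in $G$ with probability at least $1-1/n$.

Take $\beta=0$ and $g=1_G\psi(r)/8$. Then $|g|\le C\log(Kn)$. By Lemma A.2 and normalization,
$$\mathbb E[e^g-1]\le\tfrac18\mathbb E[1_G(r-1)]\le n^{-2}.$$
Lemma A.1 gives $\sum_i\psi(r_i)\le CV\log(Kn)$ for all $q\in\mathcal M$.

A likelihood maximizer has $\sum_i\log r_i\ge0$. Since $\psi\ge\log+\Delta/8$, it satisfies $\sum_i\Delta(r_i)\le CV\log(Kn)$. Inequality (6) completes the proof.

**Part 2.** Let $\epsilon^2=\min\{1/4,\,m\log K/(100n)\}$. Split $[K]$ into $m$ equal blocks, and let $p$ alternate between $(1+\epsilon)/K$ and $(1-\epsilon)/K$. Its spread is at most $1$. Write $\Lambda(q)=\sum_i\log r_i$.

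Call an interval *short* if it has fewer than $K/n^3$ labels, and *long* otherwise. By a union bound, with probability at least $1-3/n$ no short interval contains two samples.

*Upper bound on the likelihood.* Let $g$ be $\log r$ clipped to $[-\log n,\log(2n^3)]$. Then $\mathbb E[e^g-1]\le1/n$. By Lemmas A.1 and A.3, with probability at least $1-1/n$ we have $\sum_ig(y_i)\le Cm\log n$ throughout $\mathcal H_m$.

On a long piece of $q$, we have $r\le2n^3$ and hence $\log r\le g$. On a short piece, $\log r\le g+\log K$. Thus, if $q$ has $s$ short pieces,
$$\Lambda(q)\le s\log K+Cm\log n.\tag{7}$$

*A memorizing competitor.* Let $U$ be uniform on $[K]$ and let $j=m/2-1$. The distribution
$$q'=(1-j/n)\,U+\frac1n\sum_{i\le j}\delta_{y_i}$$
belongs to $\mathcal H_m$. The variables $Kp(y_i)-1$ have mean $\epsilon^2$ and variance at most $\epsilon^2$. By Chebyshev's inequality, with probability at least $3/4$,
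$$\Lambda(U)\ge-\sum_i\big(Kp(y_i)-1\big)\ge-n\epsilon^2-2\epsilon\sqrt n\ge-2n\epsilon^2-1.$$
On this event, using $j\ge0.45m$,
$$\Lambda(q')\ge\Lambda(U)+j\log(K/n)+n\log(1-j/n)\ge0.43\,m\log K-Cm\log n.$$
Compare this with (7). If $\log K/\log n$ exceeds a large constant, every maximizer $\hat q$ has at least $m/3$ short pieces. It therefore has at most $2m/3$ long pieces. The three events used hold together with probability at least $1/2$.

*Too few long pieces remain.* Around each of the $m-1$ block boundaries, take the window consisting of the two adjacent half-blocks. These windows are disjoint. A window that meets two long pieces contains the facing endpoints of two consecutive long pieces, so at most $2m/3-1$ windows do so. At least $m/3$ windows therefore meet at most one long piece.

All short pieces together contain at most $K/n^2\le K/(4m)$ labels. In each of those $m/3$ windows, $\hat q$ thus takes one common value on at least $K/(4m)$ labels of each half. The values of $p$ on the two halves differ by $2\epsilon/K$. Hence
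$$\|p-\hat q\|_1\ge\frac m3\cdot\frac K{4m}\cdot\frac{2\epsilon}K=\frac\epsilon6,$$
and $\operatorname{TV}(\hat q)\ge\epsilon/12$. ∎

### A.5 Proof for Theorem 2.5

We use the following inequality of Feige (2006). If $X_1,\dots,X_n$ are independent and nonnegative with $\mathbb EX_i\le1$, then
$$\mathbb P\Big(\sum_iX_i<\sum_i\mathbb EX_i+1\Big)\ge\frac1{13}.$$

Set $v=\lfloor V/22\rfloor\ge80$ and $\epsilon=1/\lceil\sqrt{4n/(vk)}\rceil$. Then
$$\epsilon\ge1/n,\qquad \epsilon^2\le\frac{vk}{4n},\qquad\epsilon^2\ge c\min\{1,Vk/n\}.$$

**Step 1: a martingale of distributions.** Let $I\subseteq[K]$ be a dyadic interval with more than $K/2^k$ labels, and let $I_+,I_-$ be its halves. Write $U_I$ for the uniform distribution on $I$. For $\tau\in\{-1,-1+\epsilon,\dots,1\}$, put
$$q_{I,\tau}=\frac{1+\tau}2U_{I_+}+\frac{1-\tau}2U_{I_-}.$$
Let $\mathcal Q$ be the finite set of these distributions. Each has at most four constant pieces. All their nonzero probabilities lie in $[1/(Kn),2^k/K]$. Hence every truth with values in $\mathcal Q$ has spread at most $\frac12\log(2^kn)$.

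Start from $I=[K]$ and $\tau=0$, and let $\tau$ perform a simple random walk with step $\epsilon$. When $\tau$ reaches $\pm1$, the distribution is $U_{I_\pm}$. Restart there with $I=I_\pm$ and $\tau=0$, and stop after $k$ halvings. The expected number of steps is $k/\epsilon^2$.

Every nonterminal state $a$ is the average of its two successors. Each successor $b$ therefore satisfies $b\le2a$. It is also at total variation distance $\epsilon/2$ from $a$.

**Step 2: the reward for memorizing.** Subtracting a function of $y$ from $\ell$ does not change its minimizers. We may thus assume that $\min_{a\in\mathcal Q}\ell(a,y)=0$ for every $y$. Let $M\ge0$ be the smallest number such that
$$\mathbb P_{y\sim a}\big(\ell(a,y)>M\big)\le v/n\qquad\text{for all }a\in\mathcal Q.\tag{8}$$
Since $\mathcal Q$ and $[K]$ are finite, some $a_*\in\mathcal Q$ satisfies
$$\mathbb P_{y\sim a_*}\big(\ell(a_*,y)\ge M\big)\ge v/n.\tag{9}$$

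**Step 3: a step that is worth little.** Let $\bar\ell=\min\{\ell,M\}$ and $\Phi(a)=\mathbb E_{y\sim a}\bar\ell(a,y)\in[0,M]$. For a step $a\to b$, define
$$d(a,b)=\mathbb E_{y\sim b}\big[\bar\ell(a,y)-\bar\ell(b,y)\big].$$
The average of $d(a,b)$ over the two successors equals $\Phi(a)$ minus the average of $\Phi(b)$. Summing along the walk, the expected total of $d$ is at most $M$. The expected number of steps is $k/\epsilon^2$, so some step $a\to b$ has
$$d(a,b)\le M\epsilon^2/k\le Mv/(4n).\tag{10}$$
Fix such a step.

**Step 4: the model.** Let $p(\cdot\mid x)=a_*$ for $x<1/2$ and $p(\cdot\mid x)=b$ for $x\ge1/2$. Define $\tilde q$ in the same way, with $a$ in place of $b$. Let $\mathcal M'$ consist of all predictors that agree with $\tilde q$ except at no more than $3v$ inputs, where they take arbitrary values in $\mathcal Q$. Put $\mathcal M=\mathcal M'\cup\{p\}$. Every member of $\mathcal M'$ has $\operatorname{TV}=\epsilon/4$.

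By Lemma A.3, a set shattered by $\mathcal M'$ has at most seven elements per input. It involves at most $3v$ inputs, because the pattern opposite to that of $\tilde q$ must be realized. Adding one function raises the pseudo-dimension by at most one. The pseudo-dimension of $\mathcal M$ is therefore at most $21v+1\le V$.

**Step 5: the truth is beaten or tied.** Consider the following three events.

- At least $v/4$ samples have $x_i<1/2$ and $\ell(a_*,y_i)\ge M$. By (9), the expected count is at least $v/2$. A Chernoff bound makes the failure probability at most $e^{-v/16}$.
- At most $2v$ samples have $x_i\ge1/2$ and $\ell(a,y_i)>M$. By (8) and $b\le2a$, the expected count is at most $v$. The failure probability is at most $e^{-v/3}$.
- The variables $Z_i=1_{\{x_i\ge1/2\}}\big(\bar\ell(a,y_i)-\bar\ell(b,y_i)\big)$ satisfy $\sum_iZ_i\le Mv/8+2M$. This is trivial if $M=0$. Otherwise, (10) gives $\mathbb E\sum_iZ_i\le Mv/8$. Feige's inequality, applied to $(Z_i+M)/(2M)\in[0,1]$, shows that the event has probability at least $1/13$.

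Since $v\ge80$, all three hold together with probability at least $1/15$.

The inputs $x_i$ are almost surely distinct. Select $\lceil v/4\rceil$ samples counted in the first event and all samples counted in the second. At each selected input $x_i$, replace $\tilde q$ by an element of $\mathcal Q$ with zero loss on $y_i$. This defines some $q\in\mathcal M'$.

On $[0,1/2)$, the predictor $q$ saves at least $Mv/4$ in total loss relative to $p$. On $[1/2,1]$, its loss at each sample is at most $\bar\ell(a,y_i)$, while that of $p$ is at least $\bar\ell(b,y_i)$. Thus
$$\sum_i\Big(\ell\big(q(\cdot\mid x_i),y_i\big)-\ell\big(p(\cdot\mid x_i),y_i\big)\Big)\le-\frac{Mv}4+\frac{Mv}8+2M\le0.$$
The empirical loss takes finitely many values on $\mathcal M$, so its minimum is attained, and by the last inequality it is attained in $\mathcal M'$. That minimizer has $\operatorname{TV}^2=\epsilon^2/16\ge c\min\{1,Vk/n\}$. ∎
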